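# Forward Backward Greedy Selection for Multi-Task Learning: The Oracle Rate from κ⁴ log d Tasks, and a Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-task regression with a shared support, the known worst-case bounds for efficient estimators exceed the minimax rate by at least the sparse condition number $\kappa$ of the designs, however many tasks there are. We show that enough tasks remove this factor. Consider $m$ linear regressions with $n$ samples each, $d$ features, $s^*$ relevant features and Gaussian noise of variance $\sigma^2$. Suppose that the sparse eigenvalues of order $C\kappa^2s^*$ lie in $[1/\kappa,1]$, and that $\sigma$, $\kappa$ and $s^*$ are known. We give a polynomial-time forward backward algorithm whose prediction error, with probability 0.99, is at most a constant times
$$\frac{\sigma^2s^*}{n}\Big(m+\kappa\,m^{3/4}(\log d)^{1/4}+\kappa\log d\Big).$$
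The coefficients need not be large, random or diverse. When $m\gg\kappa^4\log d$, the algorithm matches, with leading constant one, the oracle that knows the support. We also prove that, in a high dimensional regime, improving the displayed rate by a large constant factor would solve a testing problem on which all low-degree polynomials fail. If that problem is hard, as the low-degree heuristic predicts, then the rate is optimal for polynomial time in that regime.

## 1 INTRODUCTION

Multi-task learning (Caruana, 1997) fits several related prediction problems together, so that each benefits from the data of the others. One of its basic forms assumes that all tasks depend on the same small set of features (Huang and Zhang, 2010; Lounici et al., 2011; Obozinski et al., 2011).

In this setting we observe
$$\mathbf y^{(i)}=\mathbf X^{(i)}\boldsymbol\theta_i^*+\sigma\boldsymbol\xi^{(i)},\qquad i=1,\dots,m,\tag{1.1}$$
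where the designs $\mathbf X^{(i)}\in\mathbb R^{n\times d}$ are fixed and the noise entries are independent standard normal. The matrix $\Theta^*=[\boldsymbol\theta_1^*,\dots,\boldsymbol\theta_m^*]$ has at most $s^*$ nonzero rows. An oracle that fits the $s^*$ relevant rows has total prediction risk $\sigma^2s^*m/n$. Exhaustive search over supports attains the order $\sigma^2s^*(m+\log d)/n$. Statistically, then, about $\log d$ tasks are as good as knowing the support.

The guarantees for efficient methods are weaker. If the sparse eigenvalues of the designs lie in $[1/\kappa,1]$, the bound for the group Lasso is larger by a factor $\kappa$ (Lounici et al., 2011). To avoid the bias of convex penalties, Tian, Xu and Gu (2016) proposed MultiFoBa, a multi-task version of the forward backward algorithm of Zhang (2009). It recovers the support when every nonzero row is large. For general $\Theta^*$, however, their bound on the squared Frobenius error carries a factor of up to $\kappa^4$. These factors do not decrease as tasks are added.

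For one task, there is evidence that some dependence on the conditioning is unavoidable. Zhang, Wainwright and Jordan (2014) proved this for estimators with $s^*$-sparse output, assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$. Under a small-set expansion hypothesis, Lin, Mirrokni and Woodruff (2026) showed that the $O(\kappa s^*)$ support size of Axiotis and Sviridenko (2021) is nearly optimal for sparse least squares. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) gave conditional sample size lower bounds for unrestricted output. Chandrasekaran, Meka and Stavropoulos (2025) largely avoid the dependence by taking the support to be random. None of these results says whether additional tasks can compensate for poor conditioning when $\Theta^*$ is arbitrary.

In this paper we show that they can. The table lists worst-case bounds, up to absolute constants and in units of $\sigma^2s^*/n$.

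| Estimator | Prediction error | Squared Frobenius error |
|---|---|---|
| Exhaustive search | $m+\log d$ | $\kappa(m+\log d)$ |
| Group Lasso | $\kappa(m+\log d)$ | $\kappa^2(m+\log d)$ |
| This paper | $m+\kappa m^{3/4}(\log d)^{1/4}+\kappa\log d$ | $\kappa m+\kappa^2\sqrt{m\log d}+\kappa^2\log d$ |

Our bounds hold with probability 0.99. They require the sparse eigenvalue condition at order $C\kappa^2s^*$ and knowledge of $\sigma$, $\kappa$ and $s^*$. We also give a matching lower bound for both losses, in a regime where $\kappa$ and $m$ are at most small powers of $s^*$, $n\le(s^*)^{1.1}$ and $d\ge(s^*)^3$. It covers estimators with arbitrary, possibly dense, output. It is conditional on the hardness of one explicit testing problem, and we prove that hardness for low-degree polynomials. Under this condition, efficient prediction needs order $\kappa^4\log d$ tasks to compete with the oracle.

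Section 2 describes the algorithm, Section 3 states the upper and lower bounds, and Section 4 concludes. All proofs are in the appendices.

**Notation** The $j$-th row of $\Theta$ is $\Theta_{j*}$, and $F^*$ is the set of nonzero rows of $\Theta^*$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout,
$$w=\sqrt{m\log d}+\log d,\qquad\text{so that}\qquad\sqrt{w(m+w)}\asymp m^{3/4}(\log d)^{1/4}+\log d.$$

## 2 THE PROPOSED METHOD

We first normalize the model and introduce the two tools used by the estimator. We then give the algorithm.

### 2.1 THE MODEL AND ESTIMATOR

Divide the responses by $\sigma$, multiply the parameters by $\sqrt n/\sigma$, and stack the tasks. Then (1.1) becomes
$$\mathbf y=\boldsymbol\mu+\boldsymbol\xi,\qquad\boldsymbol\mu=\mathcal X\Theta^*,\qquad\mathcal X\Theta=\big(n^{-1/2}\mathbf X^{(i)}\boldsymbol\theta_i\big)_{i\le m},\qquad\boldsymbol\xi\sim N(0,\mathbf I).$$
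The losses are $\|\mathcal X(\widehat\Theta-\Theta^*)\|^2$ and $\|\widehat\Theta-\Theta^*\|_F^2$. From here on, both are therefore measured in units of $\sigma^2/n$. For a set of rows $F$, let $\mathbf P_F$ be the orthogonal projection onto $\{\mathcal X\Theta:\Theta\text{ vanishes outside }F\}$. It acts on each task separately.

**Corrected norms.** For a Gaussian vector $\mathbf Z\in\mathbb R^m$ with independent entries of known variance, put
$$T(\mathbf Z)=\sum_{i=1}^m\big(Z_i^2-\operatorname{Var}Z_i\big).$$
Noise contributes about $m$ to the squared norm of a row of the gradient, but this contribution fluctuates by only $O(w)$. The corrected norm therefore detects signals far below the noise level. This effect is known in the normal means model (Kolar, Lafferty and Wasserman, 2011).

**Independent copies.** The correction is valid when the current set $F$ is independent of the noise. We arrange this by Gaussian data fission (Leiner et al., 2025; Neufeld et al., 2024). Let $\alpha_1,\alpha_2,\dots$ be finitely many positive numbers with $\alpha_0:=1-\sum_{t\ge1}\alpha_t\ge0$. Draw independent standard normal vectors $\boldsymbol\zeta_t$ and set
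$$\mathbf y_t=\mathbf y+\alpha_t^{-1/2}\boldsymbol\zeta_t-\sum_{u\ge0}\alpha_u^{1/2}\boldsymbol\zeta_u,\qquad t\ge1.\tag{2.1}$$
Computing covariances shows that the $\mathbf y_t$ are independent, with $\mathbf y_t\sim N(\boldsymbol\mu,\mathbf I/\alpha_t)$. We call $\mathbf y_t$ a *copy of precision* $\alpha_t$. The total precision available is one.

### 2.2 THE PROPOSED ALGORITHM

Let $A$ be a large absolute constant, fixed in Appendix A.3. For integers $\ell\ge0$ define
$$\lambda_\ell=2^\ell A\sqrt w,\qquad B_\ell=64\kappa s^*\lambda_\ell^2,\qquad\omega_\ell=10^4(\ell+1)^3,\qquad h=\lceil\log_4(9\kappa)\rceil.$$
In Algorithm 1, the variances inside $T$ are computed with $F$ regarded as fixed.

---

**Algorithm 1** Forward Backward Selection with Random Thresholds

**Require:** $s^*$, $\kappa$, a bound $B\ge\|\boldsymbol\mu\|^2$, and an integer $q\ge0$.

**Initialize:** $F=\emptyset$, and $J\ge0$ the least integer with $B_J\ge B$.

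1. For each *epoch* $e=J,J-1,\dots,0$:
   - **Forward.** For each *level* $\ell=e+h,e+h-1,\dots,e$, run a *phase* of $\lceil\omega_\ell\sqrt{\kappa s^*}\rceil$ rounds. In each round:
     - draw $\lambda$ uniformly from $[\lambda_\ell,\lambda_\ell+\sqrt{B_\ell}]$;
     - take a new copy $\widetilde{\mathbf y}$ of precision $12\omega_\ell w/\lambda^2$;
     - add to $F$, simultaneously, all $j\notin F$ with $T\big([\mathcal X^\top(\mathbf I-\mathbf P_F)\widetilde{\mathbf y}]_{j*}\big)\ge\lambda^2$.
   - **Backward.** Take a new copy of precision $12\omega_ew/\lambda_e^2$, and let $\widetilde\Theta$ be its least squares fit on $F$. If $|F|>s^*$, keep in $F$ only the $s^*$ rows with the largest $T(\widetilde\Theta_{j*})$, and set the other rows of $\widetilde\Theta$ to zero.
2. Put $\widehat F=F$. Then repeat $q$ times: add to $F$ the row of $\mathcal X^\top(\mathbf I-\mathbf P_F)\mathbf y$ with the largest norm.

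**Output:** $\widehat F$, $\widetilde\Theta$, and the least squares fit $\widehat\Theta_q$ of $\mathbf y$ on $F$.

---

The thresholds are drawn in advance, and the copies are then produced by (2.1). The algorithm gives up and returns zero if the precisions sum to more than one, or if a backward step begins with more than $7000\kappa^2s^*$ rows.

Adding features in batches and then pruning follows Donoho et al. (2012) and Needell and Tropp (2009). The difficulty here is that a correlated design may reveal its relevant features a few at a time, while every round consumes precision. The uniform threshold resolves this. Most draws are high, and they use very little precision. The chance of selecting a row is roughly linear in the norm of its gradient, and a weighted sum of these norms bounds the current error. As a result, the expected precision spent in a phase does not grow with $\kappa$ or $s^*$.

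Step 1 has $O((J+h)^5\sqrt{\kappa s^*})$ rounds, each involving $m$ least squares projections. The running time is thus polynomial in $n$, $m$, $d$ and $\log B$. The bound $B$ does not appear in any error bound.

## 3 MAIN THEORETICAL RESULTS

We begin with the only condition placed on the designs.

**Definition 3.1 (Sparse Eigenvalues).** Let $\rho_-(s)$ and $\rho_+(s)$ be the minimum and maximum of $\|\mathbf X^{(i)}\mathbf u\|^2/n$ over all tasks $i$ and all unit vectors $\mathbf u$ with at most $s$ nonzero entries.

**Assumption 3.2.** For an integer $s$ with $7000\kappa^2s^*\le s\le d$, we have $1/\kappa\le\rho_-(s)\le\rho_+(s)\le1$.

For comparison, Tian, Xu and Gu (2016) require $s$ of order $\kappa^3s^*$ when $\rho_+(1)\asymp1$ and $\rho_-(s)\asymp1/\kappa$.

**Theorem 3.3.** Suppose that Assumption 3.2 holds, and let $\Theta^*$ be any matrix with at most $s^*$ nonzero rows. With probability at least 0.99, Algorithm 1 finds a set with $|\widehat F|\le s^*$ and
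$$\sum_{j\notin\widehat F}\|\Theta^*_{j*}\|^2\le C\kappa^2s^*w,\tag{3.1}$$
and its estimates satisfy
$$\|\mathcal X(\widehat\Theta_0-\Theta^*)\|^2\le s^*m+C\kappa^2s^*w,\tag{3.2}$$
$$\|\mathcal X(\widehat\Theta_q-\Theta^*)\|^2\le Cs^*\big(m+\kappa\sqrt{w(m+w)}\big)\quad\text{for }q=\Big\lceil\kappa s^*\sqrt{\tfrac{w}{m+w}}\Big\rceil,\tag{3.3}$$
$$\|\widetilde\Theta-\Theta^*\|_F^2\le Cs^*(\kappa m+\kappa^2w).\tag{3.4}$$

The first term of (3.2) is exactly the oracle risk, which gives the following.

**Corollary 3.4.** Under Assumption 3.2, if $m\ge\log d$, then with probability at least 0.99 the estimate $\widehat\Theta_0$ has at most $s^*$ nonzero rows and prediction error at most
$$s^*m\Big(1+C\sqrt{\kappa^4\log d/m}\Big).$$

**Remark 3.5.** The exponent $3/4$ arises as follows. By (3.1), the missed rows have total $\ell_{1,2}$ norm $O(\kappa s^*\sqrt w)$. We cannot identify these rows, but $q$ greedy steps approximate their contribution with squared error $O(\kappa^2s^{*2}w/q)$. Fitting $q$ more rows costs $O(q(m+w))$. Balancing the two terms gives (3.3).

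### 3.1 A MATCHING LOWER BOUND

Consider sequences of parameters with $s^*\to\infty$ and, for a large absolute constant $C_1$,
$$\kappa\ge C_1,\quad s\ge7000\kappa^2s^*,\quad C_1s\log d\le n\le(s^*)^{1.1},\quad m\le(s^*)^{0.1},\quad(s^*)^3\le d\le e^{(s^*)^{0.01}}.\tag{3.5}$$
When $\kappa\le(s^*)^{0.01}$, this regime allows $m$ on both sides of $\kappa^4\log d$, and it allows $s$ of order $\kappa^3s^*$. Put
$$\kappa_0=\frac{\kappa}{200^2},\quad s_0=\Big\lfloor\frac{s^*}3\Big\rfloor,\quad K=\Big\lfloor\frac{\kappa_0}{10}\sqrt{\frac wm}\Big\rfloor,\quad t=K\sqrt{s_0},\quad\varepsilon^2=\frac{t^2}{\kappa_0n},\quad p=d-Ks_0.$$
For $K\ge2$ we define two distributions. Let $I=\{1,\dots,Ks_0\}$, and draw the following independently:

- a uniformly random set $S\subset\{1,\dots,p\}$ of size $s_0$;
- variables $\eta_a\sim\text{Bernoulli}(1/K)$ for $a\le n$, shared by the tasks;
- for each task $i$, uniform random signs defining a vector $\mathbf v_i\in\mathbb R^p$ with entries $\pm s_0^{-1/2}$ on $S$ and zero elsewhere;
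- $\beta_{ia}\sim N(0,1)$ for $a\in I$, with $\beta_{ia}=0$ otherwise, and $r_{ia}\sim N(0,\varepsilon^2)$ for all $a\le n$;
- standard Gaussian matrices $\mathbf W_i\in\mathbb R^{n\times p}$.

Set
$$\mu_{ia}=\beta_{ia}+r_{ia},\qquad z_{ia}=\mu_{ia}-K\eta_a\beta_{ia},\qquad\mathbf G_i=\mathbf W_i(\mathbf I-\mathbf v_i\mathbf v_i^\top)+\frac{\sqrt n}{t}\,\mathbf z_i\mathbf v_i^\top.$$
Let $\mathbf y=\boldsymbol\mu+\boldsymbol\xi$ and $\mathbf y'=\boldsymbol\mu+\boldsymbol\xi'$, with independent standard normal noise. Let $\mathbb P$ be the law of $(\mathbf G,\mathbf y,\mathbf y')$. Under $\mathbb Q$, the pair $(\mathbf y,\mathbf y')$ has the same law, and $\mathbf G$ is standard Gaussian and independent of it.

Under $\mathbb P$, the mean of each task is a sparse combination of coordinate vectors and columns of $\mathbf G_i$. The identity $\mathbb E(1-K\eta_a)=0$ makes those columns uncorrelated with $\boldsymbol\beta$. The construction combines the hidden directions of Diakonikolas, Kane and Stewart (2017), the imbalanced mixtures of Brennan and Bresler (2020), and the negative spikes used by Kelner et al. (2024).

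We say that an estimator *attains* a bound if the bound holds with probability at least 0.9 for all designs satisfying Assumption 3.2 and all $\Theta^*$ with at most $s^*$ nonzero rows and $\|\boldsymbol\mu\|^2\le d$.

**Theorem 3.6.** There is an absolute constant $c>0$ with the following property. Assume (3.5) and $K\ge2$. Suppose that an estimator attains prediction error $c\kappa s^*\sqrt{w(m+w)}$, or squared Frobenius error $c\kappa^2s^*w$. Then one call to it and polynomial additional time give a test that accepts with probability at least $0.9-o(1)$ under $\mathbb P$, and with probability $o(1)$ under $\mathbb Q$.

**Theorem 3.7.** Assume (3.5) and $K\ge2$. Let $f$ be a polynomial of degree at most $(s^*)^{0.1}$ in $\mathbf G$, whose coefficients are arbitrary square integrable functions of $(\mathbf y,\mathbf y')$. Then, uniformly in $f$,
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

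Both theorems are unconditional. The low-degree heuristic (Hopkins, 2018) reads Theorem 3.7 as evidence for the following statement.

**Conjecture 3.8.** Along any sequence satisfying (3.5) and $K\ge2$, no randomized test running in time polynomial in $d$ has acceptance probabilities under $\mathbb P$ and $\mathbb Q$ that differ by at least $1/2$ for all large $s^*$.

**Corollary 3.9.** Assume Conjecture 3.8. There is an absolute constant $c>0$ such that, along any sequence satisfying (3.5), no polynomial-time estimator attains prediction error $cs^*\big(m+\kappa\sqrt{w(m+w)}\big)$ or squared Frobenius error $cs^*(\kappa m+\kappa^2w)$. Thus (3.3) and (3.4) are optimal up to absolute constants in this regime.

**Remark 3.10.** Conjecture 3.8 is an assumption, and some general forms of the low-degree conjecture are false (Buhai et al., 2025). Our problem asks for a noisy $s_0$-sparse direction from far fewer than $s_0^2$ Gaussian samples. It is of the same type as the conjecturally hard regime of sparse principal component analysis.

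## 4 CONCLUSIONS AND FUTURE WORK

Under a sparse eigenvalue condition and Gaussian noise of known variance, order $\kappa^4\log d$ tasks allow a polynomial-time forward backward method to predict at the oracle rate for every row-sparse parameter. Subject to Conjecture 3.8, this number of tasks is also necessary in the regime (3.5).

We have not optimized the constants, which are large. It remains open to treat generalized linear losses, where (2.1) is unavailable, and to base the lower bound on a standard assumption such as the hardness of planted clique.

## A PROOF OF THE UPPER BOUND

### A.1 AUXILIARY LEMMAS

For a set of rows $F$, let $\Theta^F$ be the least squares fit of $\boldsymbol\mu$ on $F$. Write $a_j=\|\Theta^*_{j*}\|$ and
$$b(F)=\|(\mathbf I-\mathbf P_F)\boldsymbol\mu\|^2,\quad g_j(F)=\big\|[\mathcal X^\top(\mathbf I-\mathbf P_F)\boldsymbol\mu]_{j*}\big\|,\quad N(F)=\sum_{j\notin F}a_j,\quad M(F)=\sum_{j\notin F}a_j^2.$$

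**Lemma A.1.** Under Assumption 3.2:

(i) $b(F)\le M(F)$ and $b(F)\le\sum_{j\notin F}a_jg_j(F)$.

(ii) If $|F|+s^*\le s$, then $N(F)^2/s^*\le M(F)\le\|\Theta^F-\Theta^*\|_F^2\le\kappa\,b(F)$.

(iii) If $|U|\le s$, then $b(F\cup U)\le b(F)-\sum_{j\in U}g_j(F)^2$. In particular, $g_j(F)^2\le b(F)$.

*Proof.* Let $\mathbf r=(\mathbf I-\mathbf P_F)\boldsymbol\mu$. Approximating $\boldsymbol\mu$ with the rows of $\Theta^*$ that lie in $F$ gives the first part of (i). The second holds because $b(F)=\langle\mathcal X^\top\mathbf r,\Theta^*\rangle$ and $\mathcal X^\top\mathbf r$ vanishes on $F$.

Part (ii) follows from Cauchy–Schwarz and $\rho_-(s)\ge1/\kappa$.

For (iii), let $\Gamma$ be $\mathcal X^\top\mathbf r$ restricted to the rows in $U$. Then $\|\mathbf r-\mathcal X\Gamma\|^2=b(F)-2\|\Gamma\|_F^2+\|\mathcal X\Gamma\|^2\le b(F)-\|\Gamma\|_F^2$. ∎

**Lemma A.2.** Let $\mathbf Z\in\mathbb R^m$ have independent entries $N(\nu_i,v_i)$ with $v_i\le v$, and let $\omega\ge1$. With probability at least $1-4d^{-\omega}$,
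$$\big|T(\mathbf Z)-\|\boldsymbol\nu\|^2\big|\le\tfrac12\|\boldsymbol\nu\|^2+6\omega vw.$$

*Proof.* Write $Z_i=\nu_i+\sqrt{v_i}\,\xi_i$ and $x=\omega\log d$. The inequality of Laurent and Massart (2000) gives
$$\Pr\Big(\Big|\sum_iv_i(\xi_i^2-1)\Big|>2v\sqrt{mx}+2vx\Big)\le2e^{-x}.\tag{A.1}$$
The cross term is Gaussian with variance at most $4v\|\boldsymbol\nu\|^2$. Except with probability $2e^{-x}$, its absolute value is at most $2\|\boldsymbol\nu\|\sqrt{2vx}\le\|\boldsymbol\nu\|^2/2+4vx$. Add the two bounds. ∎

### A.2 ANALYSIS OF ONE EPOCH

We analyze an ideal run, in which independent copies are supplied whatever their total precision. Each threshold and its copy are then independent of the past. On the event that the precisions sum to at most one, the ideal and actual runs of Step 1 have the same law.

Call a forward round with threshold $\lambda$ *accurate* if all its statistics $T_j$ satisfy
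$$|T_j-g_j(F)^2|\le\tfrac12g_j(F)^2+\tfrac12\lambda^2.$$
An accurate round selects every row with $g_j\ge2\lambda$, and it selects only rows with $g_j^2\ge\lambda^2/3$.

Call the backward step of epoch $e$ *accurate* if, with $c_j=\|\Theta^F_{j*}\|$,
$$|T_j-c_j^2|\le\tfrac12c_j^2+\tfrac12\kappa\lambda_e^2\qquad\text{for all }j\in F.$$

The entries of a row come from different tasks and are independent given the past. For a copy of precision $\alpha$, their variances are at most $1/\alpha$ in a forward round and $\kappa/\alpha$ in a backward step. We assign level $e$ to the backward step of epoch $e$. By Lemma A.2, a round or step at level $\ell$ is inaccurate with probability at most $4d^{1-\omega_\ell}$.

We will maintain the following invariant at the start of epoch $e$:
$$|F|\le s^*,\qquad b(F)\le B_{e+h}.\tag{A.2}$$
It holds for $e=J$. Suppose that it holds for epoch $e$. While the rounds are accurate, Lemma A.1(iii) shows that $b$ drops by at least $\lambda_e^2/3$ per added row. Since $4^h<36\kappa$, the number of rows added is at most
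$$3B_{e+h}/\lambda_e^2=192\cdot4^h\kappa s^*\le6912\kappa^2s^*.$$
No round can select more than $s$ rows, since applying (iii) to $s$ of them would make $b$ negative. Hence $|F|+s^*\le7000\kappa^2s^*\le s$ throughout. In particular, Lemma A.1(ii) applies and the size limit of the algorithm is respected.

**Lemma A.3 (Forward phase).** Suppose that (A.2) held at the start of the epoch and that all its rounds so far were accurate. Suppose that a phase at level $\ell$ starts with $b(F)\le B_\ell$. Given the past, the probability that all rounds of the phase are accurate and yet it ends with $b(F)>B_\ell/4$ is at most $16/\omega_\ell$.

*Proof.* Let $R$ be the number of rounds, $F_t$ the set after $t$ rounds, and $\lambda^{(t)}$ the threshold of the next round. Let $\tau$ be the first $t$ such that one of the first $t$ rounds was inaccurate or $b(F_t)\le B_\ell/4$, with $\tau=\infty$ if there is none. Put
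$$Y_t=\sum_{j\notin F_t}a_j\,\mathbf 1\{g_j(F_t)\ge2\lambda^{(t)}\}.$$
An accurate round decreases $N$ by at least $Y_t$, and $Y_t\le N(F_t)$ in every round. Therefore
$$\sum_{t<\tau\wedge R}Y_t\le N(F_0)\le\sqrt{\kappa s^*B_\ell}.$$

Now fix $t<\tau$ and write $b=b(F_t)$. Since $g_j\le\sqrt{B_\ell}$, the event $g_j\ge2\lambda^{(t)}$ has conditional probability at least $(g_j/2-\lambda_\ell)/\sqrt{B_\ell}$. Also $b>16\kappa s^*\lambda_\ell^2$, so Lemma A.1(ii) gives $\lambda_\ell N(F_t)\le\lambda_\ell\sqrt{\kappa s^*b}\le b/4$. By Lemma A.1(i),
$$\mathbb E[Y_t\mid\text{past}]\ge\frac{b/2-\lambda_\ell N(F_t)}{\sqrt{B_\ell}}\ge\frac{b}{4\sqrt{B_\ell}}\ge\frac{\sqrt{B_\ell}}{16}.$$
It follows that $\mathbb E[\tau\wedge R]\le16\sqrt{\kappa s^*}$. Markov's inequality gives $\Pr(\tau>R)\le16/\omega_\ell$. ∎

**Lemma A.4 (Backward step).** Suppose that $|F|+s^*\le s$ and $b(F)\le B_e/4$. An accurate backward step returns a set $F'$ with
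$$b(F')\le M(F')\le132\kappa^2s^*\lambda_e^2\le B_{e-1+h}.$$

*Proof.* Let $\Delta=\|\Theta^F-\Theta^*\|_F^2$. Lemma A.1(ii) gives $\Delta\le16\kappa^2s^*\lambda_e^2$.

If any row is removed, then $|F'|=s^*\ge|F^*|$. We can therefore match each removed $j\in F^*$ with a distinct $j'\in F'\setminus F^*$. Accuracy and $T_j\le T_{j'}$ give $c_j^2\le3c_{j'}^2+2\kappa\lambda_e^2$. Since $\Theta^*$ vanishes on the rows $j'$, and $c_j=0$ outside $F$,
$$\sum_{j\in F^*\setminus F'}c_j^2\le3\Delta+2\kappa s^*\lambda_e^2.$$
Hence $M(F')\le2\Delta+2(3\Delta+2\kappa s^*\lambda_e^2)\le132\kappa^2s^*\lambda_e^2$. Finally, $B_{e-1+h}=16\cdot4^h\kappa s^*\lambda_e^2\ge144\kappa^2s^*\lambda_e^2$. ∎

### A.3 PROOF OF THEOREM 3.3

**Total precision.** A threshold at level $\ell$ satisfies
$$\mathbb E\lambda^{-2}=\frac1{\lambda_\ell(\lambda_\ell+\sqrt{B_\ell})}\le\frac1{8\sqrt{\kappa s^*}\,\lambda_\ell^2}.$$
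A phase at this level therefore has expected precision at most $3\omega_\ell^24^{-\ell}/A^2$. Level $\ell$ is used in at most $\ell+1$ phases and one backward step. The expected total precision is at most
$$A^{-2}\sum_{\ell\ge0}4^{-\ell}\big(3(\ell+1)\omega_\ell^2+12\omega_\ell\big).$$
Fix $A$ so that this is at most 0.001. The total then exceeds one with probability at most 0.001.

**Proof of (3.1).** At most $3\omega_\ell^2d$ copies are used at level $\ell$. The probability of any inaccuracy is at most $\sum_\ell12\omega_\ell^2d^{2-\omega_\ell}<0.001$. The failure probabilities in Lemma A.3 sum to at most $\sum_\ell16(\ell+1)/\omega_\ell<0.003$.

Outside these events, each phase reduces the bound on $b$ from $B_\ell$ to $B_\ell/4$, and Lemma A.4 restores (A.2) for the next epoch. At $e=0$, that lemma gives $M(\widehat F)\le132A^2\kappa^2s^*w$.

**Proof of (3.4).** The last copy has constant precision. Apply Lemma A.2 to the noise part of each row of its least squares fit. Except with probability less than 0.001, all these noise rows have squared norm at most $C\kappa(m+w)$. With $\Delta\le C\kappa^2s^*w$ as in Lemma A.4,
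$$\|\widetilde\Theta-\Theta^*\|_F^2\le2\Delta+C\kappa s^*(m+w)+M(\widehat F)\le Cs^*(\kappa m+\kappa^2w).$$

**Proof of (3.2).** The projection $\mathbf P_U$ has rank at most $m|U|$. Apply (A.1) in that dimension with $x=10|U|\log d$, and take a union bound. Except with probability less than 0.001,
$$\|\mathbf P_U\boldsymbol\xi\|^2\le|U|(m+20w)\qquad\text{for all }U.\tag{A.3}$$
The prediction error of $\widehat\Theta_0$ equals $b(\widehat F)+\|\mathbf P_{\widehat F}\boldsymbol\xi\|^2$, which gives (3.2).

**Proof of (3.3).** We use the classical argument for greedy approximation (Barron et al., 2008). Let $\mathbf r_t$ be the residual of $\mathbf y$ after $t$ additions in Step 2. Let $\gamma_t$ be the largest row norm of $\mathcal X^\top\mathbf r_t$, and put $E_t=\|\mathbf r_t\|^2-\|\boldsymbol\xi\|^2$ and $N=N(\widehat F)$. Then
$$N\gamma_t\ge\langle\mathbf r_t,\boldsymbol\mu\rangle=\|\mathbf r_t\|^2-\langle\mathbf r_t,\boldsymbol\xi\rangle\ge E_t/2.$$
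The computation in Lemma A.1(iii) gives $E_{t+1}\le E_t-\gamma_t^2$. While $E_{t+1}>0$, we thus have $1/E_{t+1}\ge1/E_t+1/(4N^2)$. Hence $E_q\le4N^2/q$.

The vector $\boldsymbol\delta=\mathcal X(\widehat\Theta_q-\Theta^*)$ lies in the range of some $\mathbf P_U$ with $|U|\le q+2s^*$. Therefore
$$E_q=\|\boldsymbol\delta\|^2-2\langle\boldsymbol\delta,\boldsymbol\xi\rangle\ge\tfrac12\|\boldsymbol\delta\|^2-2\|\mathbf P_U\boldsymbol\xi\|^2.$$
By (3.1), $N^2\le C\kappa^2s^{*2}w$. Together with (A.3), this yields
$$\|\boldsymbol\delta\|^2\le C\kappa^2s^{*2}w/q+4(q+2s^*)(m+20w).$$
Substituting the value of $q$ proves (3.3). The exceptional probabilities above sum to less than 0.01. ∎

## B PROOF OF THE LOWER BOUND

Since $w/m\le2\log d$, condition (3.5) gives $Ks_0\le s\log d\le n/C_1$ and $\varepsilon^2\le1$. We take $C_1$ large enough that $\kappa_0\ge10^4$.

### B.1 PROOF OF THEOREM 3.6

**The regression instance.** Let $\mathbf E$ consist of the columns of the $n\times n$ identity indexed by $I$. Define
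$$\mathbf A_i=[\mathbf E,\ \mathbf G_i/\sqrt n],\qquad\mathbf X^{(i)}=\sqrt n\,\mathbf A_i/4,\qquad\boldsymbol\theta_i^*=4\big((K\eta_a\beta_{ia})_{a\in I},\ t\mathbf v_i\big).$$
Under $\mathbb P$ we have $t\mathbf G_i\mathbf v_i/\sqrt n=\mathbf z_i$, so $\mathcal X\Theta^*=\boldsymbol\mu$. With probability $1-o(1)$ we have $\sum_{a\in I}\eta_a\le2s_0$, and then $\Theta^*$ has at most $s^*$ nonzero rows.

We now verify Assumption 3.2. On the event just described, $\mathbf z_i-\mathbf r_i$ has, given $\boldsymbol\eta$, independent Gaussian entries. Their variances are at most $K^2$ and sum to at most $2.5t^2$. By Gaussian concentration, with probability $1-o(1)$ every task satisfies
$$\|\mathbf z_i\|\le3t,\qquad\frac t{2\sqrt{\kappa_0}}\le\|(\mathbf z_i)_{I^c}\|\le\frac{2t}{\sqrt{\kappa_0}}.\tag{B.1}$$

For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Let $\Pi_i$ project onto the orthogonal complement of $\mathbf z_i$ and the columns of $\mathbf E$. It is independent of $\mathbf W_i$ and has rank at least $n-Ks_0-1$. Since $n\ge C_1s\log d$, a union bound over tasks and supports shows that, with probability $1-o(1)$,
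$$\tfrac12\sqrt n\|\mathbf u\|\le\|\Pi_i\mathbf W_i\mathbf u\|\le\|\mathbf W_i\mathbf u\|\le2\sqrt n\|\mathbf u\|\qquad\text{for all }2s\text{-sparse }\mathbf u.\tag{B.2}$$

Write an $s$-sparse vector as $\mathbf x=(\mathbf x_I,\ \alpha\mathbf v_i+\mathbf u)$ with $\mathbf u\perp\mathbf v_i$. Then $\mathbf u$ is $2s$-sparse, and
$$\mathbf A_i\mathbf x=\mathbf E\mathbf x_I+\alpha\mathbf z_i/t+\mathbf W_i\mathbf u/\sqrt n.$$
Put $\varrho=\|\mathbf A_i\mathbf x\|$. By (B.1) and (B.2), $\varrho\le\|\mathbf x_I\|+3|\alpha|+2\|\mathbf u\|\le4\|\mathbf x\|$.

In the other direction, applying $\Pi_i$ gives $\|\mathbf u\|\le2\varrho$, and hence $\|\mathbf E\mathbf x_I+\alpha\mathbf z_i/t\|\le5\varrho$. The coordinates outside $I$ give $|\alpha|\le10\sqrt{\kappa_0}\,\varrho$. The coordinates in $I$ then give $\|\mathbf x_I\|\le35\sqrt{\kappa_0}\,\varrho$. Thus $\|\mathbf x\|\le50\sqrt{\kappa_0}\,\varrho$. Since $\kappa=200^2\kappa_0$, Assumption 3.2 holds.

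Finally, $\boldsymbol\mu$ has independent centered Gaussian entries of variance at most 2. Their variances sum to
$$\mathcal E=ms_0\big(K+K^2/\kappa_0\big)\ge c\kappa s^*\sqrt{w(m+w)}.$$
Hence $\|\boldsymbol\mu\|^2=(1+o_P(1))\mathcal E$, which is at most $d$ with probability $1-o(1)$. Under $\mathbb P$, the estimator applied to $(\mathbf X,\mathbf y)$ therefore meets its guarantee with probability at least $0.9-o(1)$.

**Prediction error.** Let $\widehat{\boldsymbol\mu}=\mathcal X\widehat\Theta$. The test accepts if
$$\Psi:=2\langle\widehat{\boldsymbol\mu},\mathbf y'\rangle-\|\widehat{\boldsymbol\mu}\|^2\ge0.8\,\mathcal E.$$
We have $\Psi=\|\boldsymbol\mu\|^2-\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|^2+2\langle\widehat{\boldsymbol\mu},\boldsymbol\xi'\rangle$, where $\boldsymbol\xi'$ is independent of $\widehat{\boldsymbol\mu}$. If the constant in the theorem is small, the guarantee gives $\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|^2\le\mathcal E/10$. On that event, $\Psi\ge(0.9-o_P(1))\mathcal E$ under $\mathbb P$.

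Under $\mathbb Q$, let $\bar{\boldsymbol\mu}=\mathbb E[\boldsymbol\mu\mid\mathbf y]$. An entry of $\boldsymbol\mu$ with variance $v\le2$ gives an entry of $\bar{\boldsymbol\mu}$ with variance $v^2/(1+v)\le2v/3$. So $\|\bar{\boldsymbol\mu}\|^2\le(2/3+o_P(1))\mathcal E$. Given $\mathbf G$, $\mathbf y$ and the randomness of the estimator, $\mathbf y'-\bar{\boldsymbol\mu}$ is centered Gaussian with covariance at most $2\mathbf I$. Consequently,
$$\Psi=\|\bar{\boldsymbol\mu}\|^2-\|\widehat{\boldsymbol\mu}-\bar{\boldsymbol\mu}\|^2+O_P(1)\|\widehat{\boldsymbol\mu}\|\le\|\bar{\boldsymbol\mu}\|^2+O_P(1+\|\bar{\boldsymbol\mu}\|).$$
The test thus accepts with probability $o(1)$.

**Frobenius error.** Since $mt^2\ge c\kappa^2s^*w$, we may assume that the guarantee is $\|\widehat\Theta-\Theta^*\|_F^2\le m(0.04t)^2$. Form $\widehat{\mathbf v}_i$ by dividing the last $p$ entries of $\widehat{\boldsymbol\theta}_i$ by $4t$ and keeping the $s_0$ entries of largest magnitude. The test accepts if, for some $i$,
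$$\|(\mathbf G_i\widehat{\mathbf v}_i)_{I^c}\|<\tfrac14\sqrt n\,\|\widehat{\mathbf v}_i\|.$$
Truncation at most doubles the error. Under $\mathbb P$, the guarantee therefore gives $\|\widehat{\mathbf v}_i-\mathbf v_i\|\le0.02$ for some $i$. For this task, the left side is at most $\sqrt n\,(2/\sqrt{\kappa_0}+0.08)\le0.1\sqrt n$, so the test accepts. Under $\mathbb Q$, the argument for (B.2) shows that with probability $1-o(1)$ no $s_0$-sparse vector passes the test. ∎

### B.2 PROOF OF THEOREM 3.7

**Hermite expansion.** Put $D=\lfloor(s^*)^{0.1}\rfloor$, $\mathbf Y=(\mathbf y,\mathbf y')$ and $u_{ia}=\sqrt n\,z_{ia}/t$. Let $H_k$ denote the orthonormal Hermite polynomials, and $H_{\boldsymbol\alpha}$ their products. Expand $f$ in the $H_{\boldsymbol\alpha}(\mathbf G)$, with coefficients depending on $\mathbf Y$. Since $\mathbf Y$ has the same law under $\mathbb P$ and $\mathbb Q$, Cauchy–Schwarz gives
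$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le(\Lambda-1)\operatorname{Var}_{\mathbb Q}f,\qquad\Lambda=\sum_{|\boldsymbol\alpha|\le D}\mathbb E\big(\mathbb E_{\mathbb P}[H_{\boldsymbol\alpha}(\mathbf G)\mid\mathbf Y]\big)^2.$$
We show that $\Lambda\le1+o(1)$.

Given $(\mathbf v,\mathbf u)$, the rows of the matrices $\mathbf G_i$ are independent of each other and of $\mathbf Y$. Row $a$ of $\mathbf G_i$ is a standard Gaussian vector $\mathbf g$ conditioned on $\langle\mathbf g,\mathbf v_i\rangle=u_{ia}$. It satisfies
$$\mathbb E\,e^{\langle\mathbf x,\mathbf g\rangle-\|\mathbf x\|^2/2}=e^{u_{ia}\langle\mathbf x,\mathbf v_i\rangle-\langle\mathbf x,\mathbf v_i\rangle^2/2}.$$
Comparing coefficients in $\mathbf x$ gives $\mathbb EH_{\boldsymbol\alpha}(\mathbf g)=\sqrt{|\boldsymbol\alpha|!/\boldsymbol\alpha!}\;\mathbf v_i^{\boldsymbol\alpha}H_{|\boldsymbol\alpha|}(u_{ia})$.

The vectors $\mathbf v_i$ are independent of $(\mathbf u,\mathbf Y)$, and the blocks $(u_{ia},y_{ia},y'_{ia})_{i\le m}$ are independent over $a$. Let $\mathbf v'$ be an independent copy of $\mathbf v$, and put $\chi_i=\langle\mathbf v_i,\mathbf v_i'\rangle$. The multinomial theorem now yields
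$$\Lambda=\mathbb E\sum_{\substack{\mathbf k_1,\dots,\mathbf k_n\in\mathbb N^m\\\sum_a|\mathbf k_a|\le D}}\ \prod_{a=1}^nc_a(\mathbf k_a)\,\boldsymbol\chi^{\mathbf k_a},\qquad c_a(\mathbf k)=\mathbb E\Big(\mathbb E\Big[\prod_iH_{k_i}(u_{ia})\,\Big|\,\mathbf Y\Big]\Big)^2.\tag{B.3}$$

**Coefficients of degree one.** By symmetry, $\gamma_a:=c_a(\mathbf e_i)$ does not depend on $i$. Conditioning also on $\boldsymbol\beta$ can only increase it. The variable $\eta_a$ is independent of $(\boldsymbol\beta,\mathbf Y)$ and $\mathbb E(1-K\eta_a)=0$, so only $r_{ia}$ contributes to the conditional mean of $z_{ia}$. This variable is observed twice in unit noise, so its conditional mean has variance at most $2\varepsilon^4$. Therefore
$$\sum_a\gamma_a\le\frac{2n^2\varepsilon^4}{t^2}=\phi s_0,\qquad\phi:=\frac{2K^2}{\kappa_0^2}\le\frac w{50m}.$$
Use $\log\cosh\phi\le\phi^2/2$ when $m\ge\log d$, and $\log\cosh\phi\le\phi$ otherwise. In both cases,
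$$(\cosh\phi)^m\le d^{1/25}.\tag{B.4}$$

**General coefficients.** Given $\eta_a$, the variables $u_{1a},\dots,u_{ma}$ are independent centered Gaussians with variance at most $V=2n/s_0$. Mehler's formula states that, for $0\le x<1$,
$$\sum_kx^kH_k(u)^2=(1-x^2)^{-1/2}e^{xu^2/(1+x)}.$$
At $x=1/(4V)$ and $u=u_{ia}$, the right side has conditional expectation at most 2. Thus $\mathbb E[H_k(u_{ia})^2\mid\eta_a]\le(8V)^k$ for all $k\ge0$. By Jensen's inequality,
$$c_a(\mathbf k)\le(8V)^{|\mathbf k|}.\tag{B.5}$$

**Summation.** Condition in (B.3) on the size $\ell$ of the intersection of the supports of $\mathbf v$ and $\mathbf v'$. For large $s^*$, this size is at least $\ell$ with probability at most $(s_0^2/p)^\ell\le d^{-\ell/3}$. If $\ell=0$, the sum equals one.

Suppose that $1\le\ell\le(s^*)^{0.2}$. The $\chi_i$ are then independent and symmetric, with $|\chi_i|\le\ell/s_0$. Every term of (B.3) has nonnegative conditional expectation, so we may drop the degree constraint. Put $x=8Vm\ell/s_0$. By (3.5), $x=O((s^*)^{-0.6})$ and $nx^2=o(1)$.

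By (B.5), the terms with $|\mathbf k_a|=j$ contribute at most $x^j$ in absolute value to the factor for index $a$. The unconstrained sum therefore converges absolutely, and it equals
$$\prod_a\Big(1+\gamma_a\sum_i\chi_i+R_a\Big),\qquad|R_a|\le2x^2.$$
All factors are positive for large $s^*$. Moreover, $s_0\sum_i\chi_i$ is a sum of $m\ell$ independent signs. By (B.4), the conditional expectation is at most
$$e^{2nx^2}(\cosh\phi)^{m\ell}\le2d^{\ell/25}.$$

If $\ell>(s^*)^{0.2}$, we keep the degree constraint and use $|\chi_i|\le1$. The sum is then at most $\sum_{j\le D}(8Vmn)^j\le(s^*)^{2D}$ for large $s^*$. Since $d^{1/3}\ge s^*$, the three cases give
$$\Lambda\le1+2\sum_{\ell\ge1}d^{\ell/25-\ell/3}+(s^*)^{2D-(s^*)^{0.2}}=1+o(1).\qquad∎$$

### B.3 PROOF OF COROLLARY 3.9

We first record a bound that holds for every estimator. By the argument for (B.2), a rescaled Gaussian design has sparse eigenvalues of order $s$ in $[1/\kappa,16/\kappa]$ with positive probability. Fix such a design for all tasks, and fix a support of size $s^*$.

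Draw $\boldsymbol\mu$ from the standard normal law on the resulting subspace of dimension $s^*m$. Then $\|\boldsymbol\mu\|^2\le d$ with probability $1-o(1)$. The posterior is Gaussian with covariance $\mathbf I/2$ on that subspace, and a ball of given radius has the largest posterior mass when centered at the mean. Every estimator therefore has prediction error at least $s^*m/3$ with probability $1-o(1)$. Applying this to the estimate restricted to the support shows that its squared Frobenius error is at least $\kappa s^*m/48$ with probability $1-o(1)$.

Next, $K<2$ implies $\kappa^2w\le Cm$, and hence $\kappa\sqrt{w(m+w)}\le Cm$. Fix either loss, and pass to a subsequence on which one of two cases holds. In the first case, the second term of the rate is at most a large absolute constant times the first term. The preceding bound then proves the claim. In the other case, $K\ge2$ and the second term dominates. For small $c$, an estimator attaining the stated bound would then give, by Theorem 3.6, a test that contradicts Conjecture 3.8. ∎
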